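\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\X}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Admissible and proper Bayes minimax estimators of ordered location parameters of several exponential distributions under Linex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the estimation of one of the ordered location parameters $\mu_1\le\dots\le\mu_k$ of $k$ exponential populations under Linex or squared error loss. Bajpai, Patra and Kayal improved the best equivariant estimator by truncation. For known scale parameters and every $k$ and $i$, we give a closed-form estimator of $\mu_i$ that has strictly smaller risk than the best equivariant estimator at every parameter point, is minimax, and is admissible among all estimators. We prove that a proper Bayes minimax estimator of $\mu_i$ exists if and only if $1<i<k$. When the locations coincide and $k$ grows, an admissible minimax estimator of a middle component asymptotically attains the risk of the pooled estimator. This risk is of order $k^{-2}$, whereas that of the truncated estimator stays bounded away from zero. For unknown scale parameters, equal or unequal, we strictly dominate the truncated estimator of every component. This includes $\mu_k$, for which the earlier truncation gives no improvement.
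\end{abstract}

\section{Introduction}
The location parameter of an exponential lifetime distribution is the period during which no failure can occur. When several products are tested, the order of these periods is often known beforehand, for example for successive upgrades of a component, or for one component run at decreasing levels of stress. The usual estimators can be improved with this information. It is then natural to ask for an improvement that cannot itself be improved, and to ask how large the gain can be.

\citet{BC} studied minimaxity and admissibility of the Pitman estimator of two ordered location parameters, and \citet{CS} studied the last mean of a monotone sequence. For three ordered normal means, \citet{KuSh} found that components of the Pitman estimator can fail to be minimax. For exponential populations and squared error loss, improved estimators of ordered locations were obtained by \citet{PK}, \citet{MS} and \citet{VMS}. Under Linex loss, \citet{PS} proved admissibility results for an exponential location with a known upper bound, and applied their theory to two ordered locations. \citet{KS} used the integral expression of risk difference of \citet{K} to improve the estimator of the smallest of $k$ locations. \citet{GM} extended this approach to both components of a general bivariate model, and obtained generalized Bayes improvements.

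Our starting point is \citet{BPK}, who applied the method of \citet{BZ} to each of $k$ ordered exponential locations under Linex loss. They treated known, equal unknown, and unequal unknown scale parameters. Their theorems give sufficient conditions for inadmissibility, and do not address admissibility or minimaxity. Moreover, with unknown scales their estimator of $\mu_k$ equals the estimator that was to be improved. We know of no earlier explicit admissible minimax estimator of a middle component in this model.

Let $X_{j1},\dots,X_{jn_j}$, $j=1,\dots,k$, $k\ge2$, be independent samples with densities
\[
\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\quad x>\mu_j,\qquad\text{where }\mu_1\le\dots\le\mu_k .
\]
We fix $i$ and estimate $\mu_i$ under the Linex loss $e^{pt}-pt-1$, where $t=(\delta-\mu_i)/\sigma_i$. As in \citet{BPK}, we assume $p<n_i$. Put $s=p/n_i<1$ and $r=1-s$. Up to a constant factor the loss is $L(n_i(\delta-\mu_i)/\sigma_i)$, where
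\begin{equation}\label{loss}
L(t)=\frac{e^{st}-st-1}{s^2}.
\end{equation}
We also allow $s=0$, reading all formulas as limits. This gives $L(t)=t^2/2$. The contributions of the paper are the following.
\begin{enumerate}
\item[(i)] For known scales we construct a family of estimators, and determine exactly which members are admissible. For every $k$, $i$ and $p$, one explicit member is admissible among all estimators, is minimax, and strictly dominates the best equivariant estimator (Theorems \ref{dom} and \ref{adm}, Corollary \ref{main}).
\item[(ii)] For known scales, a minimax estimator that is Bayes for a proper prior exists if and only if $1<i<k$ (Theorem \ref{proper}).
\item[(iii)] At equal locations, an admissible minimax estimator can have smaller risk than the estimator of \citet{BPK} by a factor of order $k^2$ (Corollary \ref{gain}).
\item[(iv)] In both models with unknown scales, and for every $i$, we strictly dominate their estimator (Theorem \ref{upper} and Corollary \ref{last}). We do not claim admissibility in these two models.
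\end{enumerate}
Known scales are treated in Section \ref{known} and unknown scales in Section \ref{unknown}. Section \ref{life} covers censored samples and records, and Section \ref{concl} concludes.

\section{Estimation of ordered location parameters when scale parameters are known}\label{known}
The minima $X_j=\min_lX_{jl}$ are sufficient. Since $L$ is convex, it is enough to consider nonrandomized functions of them. We take $\sigma_i/n_i$ as the unit of measurement. Then the loss is $L(\delta-\mu_i)$, and $X_j-\mu_j$ is exponential with rate $\lambda_j=n_j\sigma_i/(n_i\sigma_j)$. In particular $\lambda_i=1$. Define
\begin{gather*}
a=\sum_{j<i}\lambda_j,\qquad b=\sum_{j>i}\lambda_j,\qquad A=\min_{j<i}X_j,\qquad B=\min_{j>i}X_j,\\
Z=\min(X_i,B),\qquad M=\min_jX_j,\qquad D=Z-M=(Z-A)_+ ,
\end{gather*}
where an empty sum is $0$ and an empty minimum is $\infty$. Throughout, $\X$ and $\X'$ are independent standard exponential variables, and $C$ is a finite constant that may change from line to line.

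Direct calculation gives
\begin{equation}\label{add}
L(x+y)=L(x)+L(y)+L'(x)L'(y).
\end{equation}
Hence $EL'(V)=0$ implies $EL(V+y)=EL(V)+L(y)$ for all $y$. For $\alpha\ge0$, the equation $EL'(\X/(1+\alpha)-c)=0$ has the solution
\[
c_\alpha=-\frac1s\log\Big(1-\frac{s}{1+\alpha}\Big),
\]
and integration by parts gives $EL(\X/(1+\alpha)-c_\alpha)=L(-c_\alpha)$. Thus the unrestricted best location equivariant estimator (BLEE) is $X_i-c_0$, with constant risk $R_0=L(-c_0)$.\footnote{In the original units it is $X_i+(\sigma_i/p)\log(1-p/n_i)$. The constant printed in \citet{BPK} agrees with this when $\sigma_i=1$. We use the present constant in all comparisons.}

The minimax risk under the order restriction is $R_0$. General results of this kind are given by \citet{MaS}, and a direct argument is short. Put $\mu_j=0$ for $j<i$ and $\mu_j=m$ for $j>i$. Give $\mu_i$ an atom $1/(m+1)$ at $0$ and density $1/(m+1)$ on $(0,m)$. At $x\in(0,m)$ the marginal density of $X_i$ is $1/(m+1)$, and the posterior law of $x-\mu_i$ is that of $\min(\X,x)$. The least posterior loss tends to $R_0$ as $x\to\infty$. So the Bayes risks tend to $R_0$ as $m\to\infty$.

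\subsection{Improving upon the best location equivariant estimator}
For $\alpha,d\ge0$, let $U_d$ have density
\begin{equation}\label{Ud}
e^{-u}\quad(0<u<d),\qquad (1+\alpha)e^{-u-\alpha(u-d)}\quad(u>d).
\end{equation}
Its hazard rate is at least $1$, so it is stochastically no larger than $\X$. The equation $EL'(U_d-\psi)=0$ has the solution
\[
\psi_\alpha(d)=c_0+\frac1s\log\big(1-s\gamma e^{-rd}\big),\qquad \gamma=\frac{\alpha}{\alpha+r}.
\]
We study the estimators
\begin{equation}\label{family}
\delta_\alpha=Z-\psi_\alpha(D).
\end{equation}
Write $\psi=\psi_\alpha$. We have $\psi(0)=c_\alpha$, $\psi(\infty)=c_0$ and, for $\alpha>0$,
\begin{equation}\label{slope}
0<\psi'(d)=\frac{r\gamma e^{-rd}}{1-s\gamma e^{-rd}}<1 .
\end{equation}
The loss of $\delta_\alpha$ is at most $R_0+L(X_i-\mu_i)$, so its risk is bounded. To compare this risk with $R_0$, take $\mu_i=0$ and $X_i=\X$. In Steps 1 and 2 we assume $i\ge2$ and $\alpha>0$, and we put
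\begin{equation}\label{Delta}
\Delta(\alpha)=EL\big(\X-\psi_\alpha((\X-\X'/a)_+)\big)-R_0 .
\end{equation}

\medskip\noindent\emph{Step 1: the effect of the lower populations.}
For any variable $A$ independent of $\X$, the argument of \citet{K} gives
\begin{align*}
EL\big(\X-\psi((\X-A)_+)\big)-R_0
&=E\int_{(\X-A)_+}^\infty\psi'(w)L'(\X-\psi(w))\,dw\\
&=\int_0^\infty\psi'(w)\,E\big[L'(U_w-\psi(w))\,l_w(U_w)\big]\,dw .
\end{align*}
Here $l_w(u)$ is $e^{-u}P(A>u-w)$ divided by the density of $U_w$. The factor $L'(U_w-\psi(w))$ has mean zero and is strictly increasing in $U_w$. So the last expectation is nonpositive if $l_w$ is nonincreasing, and negative if $l_w$ is also nonconstant.

If $A$ is a constant $y\le0$, then $l_w(u)=1\{u<w+y\}$, and therefore
\begin{equation}\label{fixed}
EL(\X-\psi(\X-y))<R_0,\qquad y\le0 .
\end{equation}
The same argument proves (\ref{fixed}) for $\gamma=1$, with $U_w=\min(\X,w)$. If $A=\X'/a$, then $l_w(u)$ equals $1$ for $u<w$ and $e^{-(a-\alpha)(u-w)}/(1+\alpha)$ for $u>w$. Hence $\Delta(\alpha)<0$ for $0<\alpha\le a$.

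By dominated convergence, (\ref{Delta}) is a continuous function of $(\gamma,1/a)$ on $[0,1]\times[0,\infty)$. So it remains negative for $\alpha$ slightly larger than $a$. By (\ref{fixed}) it is also negative near $(1,0)$. As $a\to\infty$, we have $(\gamma,1/a)\to(1,0)$ uniformly in $\alpha\ge a$. Hence there is a number $a_0(s)$ such that $\Delta(\alpha)<0$ for all $\alpha>0$ whenever $a\ge a_0(s)$.

For $s=0$ we can compute $\Delta$. The variable $\min(\X,\X'/a)$ has mean $1-\gamma_0$, where $\gamma_0=a/(1+a)$. It is independent of $(\X-\X'/a)_+$, which is standard exponential with probability $\gamma_0$ and zero otherwise. Since $\psi(d)=1-\gamma e^{-d}$, we get
\begin{equation}\label{quad}
\Delta(\alpha)=\frac{\gamma^2}{2}\Big(1-\frac{2\gamma_0}{3}\Big)+\gamma\Big\{\frac{\gamma_0}{4}-\gamma_0\Big(1-\frac{\gamma_0}{2}\Big)\Big\}
=\frac{\gamma(3-2\gamma_0)(2\gamma-3\gamma_0)}{12}.
\end{equation}

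\medskip\noindent\emph{Step 2: the effect of the upper populations.}
Suppose that a function $G$ satisfies, for some $x_0>0$,
\begin{equation}\label{shape}
G<R_0\ \text{ on }(0,x_0],\qquad G\text{ is nondecreasing on }[x_0,\infty).
\end{equation}
Then $EG(\min(\X,t))<R_0$ for $0<t\le x_0$, and $EG(\min(\X,t))\le EG(\X)$ for $x_0<t\le\infty$. We apply this conditionally on $B=t$, which is positive because of the order restriction.

First condition on $A=y\le0$, and let $G(x)=L(x-\psi(x-y))$. The argument of $L$ is increasing by (\ref{slope}) and exceeds $-c_0$. So (\ref{shape}) holds, with $x_0$ the zero of this argument. By (\ref{fixed}), the conditional risk is less than $R_0$.

Next condition on the event $A>0$. Since $\mu_j\le0$ for $j<i$, lack of memory shows that $A$ is now distributed as $\X'/a$. Let
\[
G(x)=EL\big(x-\psi((x-\X'/a)_+)\big),
\]
and let $x_0\in(0,c_0)$ solve $\psi(x_0)=x_0$. For $x\ge x_0$ the argument of $L$ is nonnegative and increasing in $x$. For $0<x\le x_0$ it lies in $(-c_0,y_0]$, where $y_0=\psi(x_0)-\psi(0)\in(0,c_0)$. So (\ref{shape}) holds provided $L(y_0)<R_0$. If $s\le0$, then $L(y_0)\le L(-y_0)<R_0$. If $0<s<1$, put $v=sc_0$. Since $r\gamma<1-s\gamma$,
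\[
e^{sy_0}=1+\frac{s\gamma(1-e^{-rx_0})}{1-s\gamma}\le1+sx_0<1+v ,
\]
and therefore
\[
s^2L(y_0)<v-\log(1+v)\le v-1+e^{-v}=s^2R_0 .
\]
Thus (\ref{shape}) holds. The conditional risk is therefore either less than $R_0$ or at most $EG(\X)=R_0+\Delta(\alpha)$. Conversely, the risk tends to $R_0+\Delta(\alpha)$ when $\mu_1=\dots=\mu_i$ and the remaining locations, if any, tend to infinity.

Finally, let $i=1$ and $\alpha=0$, and take $G(x)=L(x-c_0)$. Then (\ref{shape}) holds with $x_0=c_0$, and $G$ is strictly increasing beyond $c_0$. Since $B<\infty$, the risk is less than $R_0$. We have proved the following theorem.

\begin{theorem}\label{dom}
Let the scale parameters be known.
\begin{itemize}
\item[(i)] If $i=1$, then $\delta_0$ has risk less than $R_0$ at every parameter point.
\item[(ii)] If $i\ge2$ and $\alpha>0$, then $\delta_\alpha$ is minimax if and only if $\Delta(\alpha)\le0$. If $\Delta(\alpha)<0$, its risk is less than $R_0$ at every parameter point.
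\item[(iii)] If $i\ge2$, there is $\eta>0$ such that $\Delta(\alpha)<0$ for $0<\alpha<a+\eta$. If $a\ge a_0(s)$, this holds for all $\alpha>0$. For squared error loss, $\Delta$ is given by (\ref{quad}) and one may take $a_0(0)=2$.
\end{itemize}
\end{theorem}

\subsection{Admissibility among all estimators}
We first show that $\alpha\in[a,a+b]$ is necessary for admissibility. On the event $X_i=M$ we have $\delta_\alpha=X_i-c_\alpha$. Given this event, $X_i-\mu_i$ has density proportional to $e^{-(1+a)u}P(B>\mu_i+u)$. The last factor is nonincreasing, and its product with $e^{bu}$ is nondecreasing. So this law lies stochastically between the exponential laws with rates $1+a+b$ and $1+a$. The best constant to subtract from $X_i$ on this event therefore always lies in $[c_{a+b},c_a]$. If $\alpha\notin[a,a+b]$, replacing $c_\alpha$ on this event by the nearer endpoint strictly reduces the risk.

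Now let $a\le\alpha\le a+b$. We prove admissibility in two steps.

\medskip\noindent\emph{Step 1: a prior for $\delta_\alpha$.}
Let $Q$ be the following measure for $v=(\xi,\theta)$. It is $d\xi$ on the diagonal $\xi=\theta$ plus, when $i\ge2$, planar Lebesgue measure on $\{\xi<\theta\}$. Put
\[
\mu_j=\xi\ \ (j<i),\qquad \mu_i=\theta,\qquad \mu_j=\max(\theta,\beta)\ \ (j>i).
\]
With $\varphi$ the standard normal density, consider the prior
\begin{equation}\label{prior}
\Pi(dv,d\beta)=\exp\{(\alpha-a)\xi-b(\theta-\beta)_+\}\,\varphi(\beta)\,Q(dv)\,d\beta .
\end{equation}
The exponential factor is at most $e^{(\alpha-a)\beta}$, so the marginal measure of $v$ is at most $CQ$. If $a<\alpha<a+b$, integrating this factor over $\xi$ and then over $\theta$ gives $Ce^{(\alpha-a)\beta}$. In that case $\Pi$ is finite.

The likelihood is proportional to $e^{a\xi+\theta+b\max(\theta,\beta)}1\{\xi\le M,\ \theta\le Z,\ \beta\le B\}$. Since $\max(\theta,\beta)-(\theta-\beta)_+=\beta$, the variable $\beta$ separates from $v$ in the posterior. The posterior of $v$ is proportional to
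\[
e^{\alpha\xi+\theta}\,1\{\xi\le M,\ \theta\le Z\}\,Q(dv).
\]
For $i\ge2$, its marginal densities are proportional to
\[
e^\theta\big[e^{\alpha\theta}1\{\theta\le M\}+\alpha^{-1}e^{\alpha\min(\theta,M)}\big]\quad(\theta\le Z)
\qquad\text{and}\qquad e^{\alpha\xi}\quad(\xi\le M).
\]
Thus $Z-\theta$ has the law of $U_D$ in (\ref{Ud}), and $M-\xi$ is exponential with rate $\alpha$. For $i=1$ we have $D=0$, and $M-\xi=Z-\theta$ has the law of $U_0$. In both cases $E[L'(\delta_\alpha-\theta)\mid X]=0$, so $\delta_\alpha$ is the generalized Bayes estimator for $\Pi$.

\medskip\noindent\emph{Step 2: approximation by finite priors.}
We use the method of \citet{Bl}. For small $\eps>0$, put $\eta=\eps^{1/\eps}$ and
\[
h(v)=(1+|v|)^{-\eps}e^{-\eta|v|},\qquad \omega(v)=\frac{\eps}{1+|v|}+\eta\le2\eps .
\]
The measure $h\Pi$ is finite. Let $\delta^h$ be its Bayes estimator, and put $z=(M,Z)$ and $t=|v-z|$. We have $|\nabla\log h|=\omega$ away from the origin, and $\omega(v)\le(1+|v-v'|)\omega(v')$ for all $v,v'$. Consequently
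\[
|h(v)/h(z)-1|\le\omega(z)\,t(1+t)e^{2\eps t}.
\]
By Step 1, $t$ has a posterior exponential moment that is bounded uniformly in the data. Also $|L'(\delta_\alpha-\theta)|\le|L'(-c_0)|+L'(Z-\theta)$. Since $s<1$, this bound has a uniformly bounded posterior moment of some order greater than $1$. H\"older's inequality now gives, uniformly in the data and in small $\eps$,
\[
E\Big[\frac{h(v)}{h(z)}\,\Big|\,X\Big]=1+O(\omega(z)),\qquad
E\Big[\frac{h(v)}{h(z)}L'(\delta_\alpha-\theta)\,\Big|\,X\Big]=O(\omega(z)).
\]
By (\ref{add}), the posterior loss of an action $d$ under $h\Pi$ exceeds its minimum by $L(d-\delta^h)$. Differentiating at $d=\delta_\alpha$, we obtain $L'(\delta_\alpha-\delta^h)=O(\omega(z))$, and hence $L(\delta_\alpha-\delta^h)\le C\omega(z)^2$.

Under the sampling distribution, $t\le(X_1-\mu_1)+(X_i-\mu_i)$, so $E_\mu\omega(z)^2\le C\omega(v)^2$. Therefore
\begin{align}
\int\{R(\mu,\delta_\alpha)-R(\mu,\delta^h)\}\,h\,d\Pi
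&\le C\int h\,\omega^2\,dQ\notag\\
&\le C\int_0^\infty(1+u)^{1-\eps}e^{-\eta u}\Big\{\frac{\eps^2}{(1+u)^2}+\eta^2\Big\}du\notag\\
&\le C(\eps+\eta^\eps)=2C\eps.\label{regret}
\end{align}

Suppose that $R(\mu,\delta')\le R(\mu,\delta_\alpha)$ for all $\mu$, and let $\delta''=(\delta'+\delta_\alpha)/2$. By strict convexity, $R(\mu,\delta_\alpha)-R(\mu,\delta'')$ is nonnegative, and it is positive unless $P_\mu(\delta'=\delta_\alpha)=1$. Its integral against $h\Pi$ tends to zero by (\ref{regret}), while $h\to1$ pointwise. By Fatou's lemma, $P_\mu(\delta'=\delta_\alpha)=1$ for $\Pi$-almost every $\mu$. Since $\Pi(\mu_k<-m)>0$ for every $m$, it follows that $\delta'=\delta_\alpha$ Lebesgue almost everywhere on $\mathbb R^k$. So the two risk functions are equal, and we obtain the next theorem.

\begin{theorem}\label{adm}
Let the scale parameters be known. The estimator $\delta_\alpha$ is admissible among all estimators of $\mu_i$ if and only if $a\le\alpha\le a+b$. If $a<\alpha<a+b$, it is the Bayes estimator for a proper prior.
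\end{theorem}

We now take $\alpha=a$ in Theorems \ref{dom} and \ref{adm} and return to the original units.

\begin{corollary}\label{main}
Let the scale parameters be known, let $k\ge2$, $1\le i\le k$ and $p<n_i$, and put $\gamma=a/(a+1-p/n_i)$. The estimator
\[
\delta_a=Z+\frac{\sigma_i}{p}\log\frac{n_i-p}{n_i-p\gamma\exp\{-(n_i-p)(Z-M)/\sigma_i\}}
\]
has strictly smaller risk than the BLEE at every point of $\{\mu_1\le\dots\le\mu_k\}$. It is minimax and admissible among all estimators.
\end{corollary}

\subsection{Existence of proper Bayes minimax estimators}
For a multivariate normal mean, \citet{St} found proper Bayes minimax estimators in dimension at least five. Here their existence depends on the position of the component. If $1<i<k$, then $a,b>0$. By Theorems \ref{dom} and \ref{adm}, $\delta_\alpha$ is then proper Bayes and minimax for $\alpha$ slightly larger than $a$.

We now show that no estimator of $\mu_1$ or $\mu_k$, equivariant or not, has both properties. Put $\tau=1$ if $i=k$ and $\tau=-1$ if $i=1$. When all the other locations equal $m$, the whole ray $\mu_i=m+\tau t$, $t>0$, lies in the parameter space.

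\medskip\noindent\emph{Step 1: two inequalities along the ray.}
For a measurable function $g$, let $\rho(\mu_i)$ be the risk of $X_i-c_0+g(X_i)$. Put
\[
g_t=g(m+\tau t),\qquad w(t)=t_+e^{-\eps t},\qquad J_\eps=\int_0^\infty w(t)\{\rho(m+\tau t)-R_0\}\,dt .
\]
We claim that there are positive constants $\eps_0,t_0,C_1,C$, depending only on $s$, such that for $\eps<\eps_0$,
\begin{align}
J_\eps&\ge\int_{t_0}^\infty e^{-\eps t}\{2C_1tL(g_t)-\tau r^{-1}L'(g_t)\}\,dt-C,\label{J1}\\
J_\eps&\ge C_1\int_{t_0}^\infty te^{-\eps t}L(g_t)\,dt-C\log(1/\eps).\label{J2}
\end{align}
By Tonelli's theorem and (\ref{add}), $J_\eps=\int_{\mathbb R}\{P(t)L(g_t)+S(t)L'(g_t)\}\,dt$, where
\[
P(t)=Ew(t-\tau\X),\qquad S(t)=E[w(t-\tau\X)L'(\X-c_0)].
\]
The integrand is at least $-E[w(t-\tau\X)L(\X-c_0)]$. So the range $t<t_0$ contributes at least $-E[(t_0+\X)^2L(\X-c_0)]$.

Let $t\ge2$. Restricting to $\X<1$ gives $P(t)\ge3C_1te^{-\eps t}$ for a suitable $C_1$. Considering $t+u>0$ and $t+u<0$ separately, we find
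\[
|w'(t+u)-e^{-\eps t}|\le e^{-\eps t}\{\eps(t+2|u|)e^{\eps|u|}+|u|/t\}.
\]
Together with $EL'(\X-c_0)=0$ and $E[\X L'(\X-c_0)]=1/r$, this shows that for $\eps<\min(1,r)/2$,
\[
S(t)=e^{-\eps t}\{-\tau/r+O(\eps t+1/t)\}.
\]
Next, $L'(y)^2\le CL(y)$ for $|y|\le1$ and $|L'(y)|\le CL(y)$ for $|y|\ge1$. Hence, for all $y$ and all sufficiently small $|x|$,
\begin{equation}\label{young}
|xL'(y)|\le L(y)+Cx^2 .
\end{equation}
Take $t_0$ large and $\eps_0$ small. Apply (\ref{young}) with $x=O(\eps+t^{-2})$ and multiply by $C_1te^{-\eps t}$. The remainder in $S(t)L'(g_t)$ is then at most $e^{-\eps t}\{C_1tL(g_t)+C(\eps^2t+t^{-3})\}$ in absolute value. This proves (\ref{J1}). A second application, with $x=1/(C_1rt)$, gives $|L'(g_t)|/r\le C_1tL(g_t)+C/t$, which proves (\ref{J2}).

\medskip\noindent\emph{Step 2: consequences of minimaxity.}
Suppose that $\delta$ is minimax and is Bayes for a proper prior $\pi$. Write $\delta=X_i-c_0+g(X_i,Y)$, where $Y=(X_j)_{j\ne i}$. Set $\mu_j=m$ for $j\ne i$ and apply Step 1 conditionally on $Y$. Minimaxity gives $EJ_\eps\le0$. Taking expectations in (\ref{J2}) and integrating over $0<\eps<\eta$, we get, for all $m$ and all small $\eta$,
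\begin{equation}\label{energy}
E\int_{t_0}^\infty(1-e^{-\eta t})L(g_t)\,dt\le C\eta\log(1/\eta).
\end{equation}
In particular, $\int_{t_0}^\infty L(g_t)\,dt<\infty$ almost surely.

Let $\pi_y$ be the marginal of $\mu_i$ under the measure $\prod_{j\ne i}e^{\lambda_j\mu_j}1\{\mu_j\le y_j\}\,\pi(d\mu)$. It is finite, it increases with $y$, and it is nonzero when all coordinates of $y$ are large. If $\pi_y(-\infty,x)>0$, the posterior of $\mu_i$ given $(X_i,Y)=(x,y)$ is proportional to $e^\theta1\{\theta\le x\}\pi_y(d\theta)$. The Bayes risk is finite. After changing $\delta$ on a null set, we may therefore assume that it minimizes the posterior loss at all such points.

We can choose $m$ so that, almost surely, $\pi_Y(-\infty,m+\tau t)>0$ for all large $t$. For $i=k$ any large $m$ will do. For $i=1$ it suffices, by monotonicity, to find one $y$ such that the support of $\pi_y$ is unbounded below. Suppose there is none. Then, for all large $y$, the support has a finite left endpoint $x(y)$, and $x(y)\le x_1$ for some fixed $x_1$. On the interval $x(y)<x<x(y)+c_0/2$ we have $\delta\ge x(y)$, and so $g\ge c_0/2$. This interval corresponds to values $t\ge m-x_1-c_0$. Letting $m\to\infty$ in (\ref{energy}) gives $(c_0/2)L(c_0/2)\le C\eta\log(1/\eta)$, which is false for small $\eta$.

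\medskip\noindent\emph{Step 3: consequences of a finite prior.}
Fix such an $m$, and fix $Y$ outside a null set. The posterior increases stochastically with $x$, so $x+g(x,Y)$ is nondecreasing where the posterior is defined. Thus, far along the ray, $|g_t|\ge\eta$ at one point forces $|g_t|\ge\eta/2$ on an adjacent interval of length $\eta/2$. Since $L(g_t)$ is integrable, $g_t\to0$ as $t\to\infty$.

Define
\[
H(x)=\int_{\theta<x}e^{-(x-\theta)}L'(x-\theta)\,\pi_Y(d\theta),\qquad
F(x)=\int_{\theta\le x}e^{-(x-\theta)}\,\pi_Y(d\theta).
\]
Because $\pi_Y$ is finite, $H$ is Lipschitz and integrable on $\mathbb R$. It is positive far along the ray. From $L''=1+sL'$ we get $H'=F-rH$ almost everywhere. The equation for the Bayes action can be written as $H=FL'(c_0-g)$. Since $L'(c_0)=L''(c_0)=1/r$,
\[
(\log H)'=\frac1{L'(c_0-g)}-r=rL'(g)+O(L(g))\qquad\text{as }g\to0 .
\]
Choose $t_1$ large, depending on $Y$. Integration by parts and Jensen's inequality give, as $\eps\to0$,
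\begin{align*}
-\frac{\tau}{r}\int_{t_1}^\infty e^{-\eps t}L'(g_t)\,dt
&=-\frac1{r^2}\int_{t_1}^\infty\eps e^{-\eps t}\log H(m+\tau t)\,dt+O(1)\\
&\ge-\frac{e^{-\eps t_1}}{r^2}\log\Big(\eps\int_{\mathbb R}H\Big)+O(1).
\end{align*}
By (\ref{J1}), $\liminf_{\eps\to0}J_\eps/\log(1/\eps)\ge r^{-2}$ almost surely. By (\ref{J2}), this ratio is bounded below by a nonrandom constant. Fatou's lemma now contradicts $EJ_\eps\le0$. This completes the proof of the following theorem.

\begin{theorem}\label{proper}
Let the scale parameters be known. A minimax estimator of $\mu_i$ that is Bayes for some proper prior on $\{\mu_1\le\dots\le\mu_k\}$ exists if and only if $1<i<k$.
\end{theorem}

\subsection{A risk comparison}
If the locations were known to be equal, the best equivariant estimator would be the pooled estimator $M-c_{a+b}$, with risk $L(-c_{a+b})$. Take $\alpha=a+b$ and write
\[
\delta_{a+b}=M-c_{a+b}+q(D),\qquad q(d)=d-\psi(d)+\psi(0).
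\]
At equal locations, $M$ and $D$ are independent. The variable $D$ is exponential with rate $1+b$ with probability $a/(1+a+b)$, and is zero otherwise. So (\ref{add}) gives
\begin{equation}\label{tie}
R(\mu,\delta_{a+b})=L(-c_{a+b})+EL(q(D)).
\end{equation}
By (\ref{slope}), $0\le q(d)\le d$ and $q'(d)\le C(1-\gamma+d)$, where $1-\gamma\le C/(1+b)$. Hence
\[
L(q(d))\le C\{d/(1+b)+d^2\}^2e^{s_+d}.
\]
Taking expectations and using $1+b-s_+\ge(1-s_+)(1+b)$, we obtain the following bound.

\begin{theorem}
There is a constant $C$, depending only on $s$, such that whenever $\mu_1=\dots=\mu_k$,
\[
0\le R(\mu,\delta_{a+b})-L(-c_{a+b})\le C(1+b)^{-4}.
\]
\end{theorem}

For $i<k$, the estimator of \citet{BPK} is $\min(X_i-c_0,Z-c_{a+b})$. It never exceeds the BLEE, so its risk is always at least $E[L(\X-c_0);\X<c_0]>0$. If all the $n_j/\sigma_j$ are equal, then $a=i-1$, $b=k-i$ and $L(-c_{a+b})\sim1/(2k^2)$. This gives the next corollary.

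\begin{corollary}\label{gain}
Let all the $n_j/\sigma_j$ be equal and let $s$ be fixed. Let $k\to\infty$ with $i-1\ge a_0(s)$ and $(k-i)/\sqrt k\to\infty$. Then $\delta_{a+b}$ is admissible and minimax for each $k$. At equal locations its risk is asymptotic to the pooled risk $1/(2k^2)$, while the risk of the estimator of \citet{BPK} is bounded away from zero.
\end{corollary}

Table \ref{tab} shows the percentage risk improvement $100(1-R/R_0)$ for squared error loss, evaluated from (\ref{tie}). By the lower bound above, the improvement of the truncated estimator is at most $200/e\approx73.58$ for all $i<k$.

\begin{table}[ht]
\centering
\caption{Percentage risk improvement over the BLEE at equal locations, for equal $n_j/\sigma_j$ and $s=0$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline\hline
$(k,i)$ & $(4,3)$ & $(5,3)$ & $(9,5)$ & $(19,10)$\\ \hline
$\delta_{a+b}$ (admissible and minimax) & 84.90 & 93.88 & 98.37 & 99.69\\
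Pooled estimator (not minimax) & 93.75 & 96.00 & 98.77 & 99.72\\
\hline\hline
\end{tabular}
\end{table}

\section{Estimation of ordered location parameters when scale parameters are unknown}\label{unknown}
Let all $n_j\ge2$, and put $N=\sum_jn_j$ and $T_j=\sum_l(X_{jl}-X_j)$. We treat the two models together by setting
\[
(W,\nu)=\begin{cases}\big(\sum_jT_j/n_i,\ N-k\big)&\text{for equal scales},\\[2pt] \big(T_i/n_i,\ n_i-1\big)&\text{for unequal scales}.\end{cases}
\]
All estimators in this section are equivariant under the common transformations $x\mapsto ux+v$, $u>0$, of the observations. In risk calculations we may therefore assume that $\mu_i=0$ and $\sigma_i/n_i=1$, and we keep the notation of Section \ref{known}. Then $W$ has the $\mathrm{Gamma}(\nu,1)$ law and is independent of the minima. Define
\[
\kappa_m(x)=\frac{(1-x)^{-1/m}-1}{x},\qquad \kappa=\kappa_{\nu+1}(s)>0 .
\]
The unrestricted best affine equivariant estimator (BAEE) is $X_i-\kappa W$. Denote its constant risk by $R_1$. In both models, the estimator of \citet{BPK} is
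\[
\delta^{T}=\min(X_i-\kappa W,\ B).
\]

\subsection{Improved estimation of $\mu_i$ for $i<k$}
Condition on $B$ and on the event $X_i>B$. Since $B>0$, the excess $X_i-B$ is standard exponential and independent of $W$. Put $V=W+X_i-B$. Then $\zeta=(X_i-B)/V$ has the $\mathrm{Beta}(1,\nu)$ law and is independent of $V$, and
\[
\delta^T=B-V\{\kappa-(1+\kappa)\zeta\}_+ .
\]
As in the Rao--Blackwell theorem, Jensen's inequality shows that the risk strictly decreases when the last factor is replaced by its mean,
\[
\kappa'=\kappa-\frac{1+\kappa-(1+\kappa)^{-\nu}}{\nu+1}.
\]
Under the same conditioning, (\ref{add}) shows that the BAEE has risk
\[
L(B)+R_1+L'(B)\,EL'(\X-\kappa W).
\]
Here $EL'(\X-\kappa W)=\{r^{-1}(1+s\kappa)^{-\nu}-1\}/s=\kappa>0$. So using the estimate $B$ on the event $X_i>B$ lowers the conditional risk of the BAEE by at least $R_1$. We have proved the following theorem.

\begin{theorem}\label{upper}
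Let $i<k$ and let the scales be unknown, equal or unequal. Put
\[
\hat\delta_c=\begin{cases}X_i-\kappa W&\text{if }X_i\le B,\\ B-c\,(W+X_i-B)&\text{if }X_i>B.\end{cases}
\]
At every parameter point, $\hat\delta_{\kappa'}$ has strictly smaller risk than $\delta^T$, and $\hat\delta_0$ has risk at most $R_1P(X_i\le B)$.
\end{theorem}

\begin{remark}\rm
When $\mu_i=\dots=\mu_k$, the last bound is $R_1/(1+b)$, which tends to zero as $b\to\infty$. The risk of $\delta^T$ is always at least $E[L(\X-\kappa W);\X<\kappa W]$. Averaging over the excess $X_i-B$ also shows that the estimator $\min(X_i-c_0,Z-c_{a+b})$ for known scales is inadmissible for every $i<k$.
\end{remark}

\subsection{Improved estimation of $\mu_k$}
For $i=k$ we have $B=\infty$, so $\delta^T$ is the BAEE. Under squared error loss, the BAEE can be improved even in a single sample by giving up translation equivariance \citep{RS}. Here we obtain an equivariant improvement from the order restriction. We apply the method of \citet{BZ} to the orbits of the common affine group, on which a finite lower truncation point exists.

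Let $\bar X_j$ be the sample means and $\bar X$ the grand mean. Define
\begin{equation}\label{ell}
\ell=\begin{cases}
M-\kappa_N(p/N)(\bar X-M)&\text{for equal scales},\\[4pt]
M-\max\limits_{0\le w\le1}\kappa_N(sw)\big\{w\bar X_k+(1-w)\max\limits_{j<k}\bar X_j-M\big\}&\text{for unequal scales}.
\end{cases}
\end{equation}
Fix a parameter point, and put
\[
\Lambda=1+a,\qquad V=\Lambda^{-1}\sum_j\lambda_j(\bar X_j-M),\qquad \ell_0=M-\kappa_N(s/\Lambda)V .
\]
For equal scales, $\ell=\ell_0$. For unequal scales, taking $w=1/\Lambda$ shows that $\ell\le\ell_0$.

Given the maximal invariant $I=((X_{jl}-M)/V)_{j,l}$, the pair $(M,V)$ has density proportional to $v^{N-2}e^{-\Lambda(x+v)}$ on its support. The support contains the quadrant $x>0$, $v>0$, because every $\mu_j\le0$. The definition of $\kappa_N$ gives
\[
\int_0^\infty\!\!\int_0^\infty L'\big(x-\kappa_N(s/\Lambda)v\big)\,v^{N-1}e^{-\Lambda(x+v)}\,dx\,dv=0,
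\]
and the integrand is negative for $x<0$. Hence $E[VL'(\ell_0)\mid I]\le0$.

If $\delta$ is equivariant, then $(\ell-\delta)/V$ is a function of $I$. On the event $\delta<\ell$, strict convexity gives
\[
L(\ell)-L(\delta)<(\ell-\delta)L'(\ell)\le\frac{\ell-\delta}{V}\,VL'(\ell_0).
\]
Taking conditional expectations given $I$ proves the following theorem.

\begin{theorem}
Let the scales be unknown, equal or unequal. Let $\delta$ be an estimator of $\mu_k$ that has finite risk and is equivariant under common affine transformations. Then the risk of $\max(\delta,\ell)$ is at most that of $\delta$. It is strictly smaller wherever $P(\delta<\ell)>0$.
\end{theorem}

To apply this to the BAEE, note that $w\kappa_N(sw)$ increases in $w$ and that $\kappa_m(s)$ strictly decreases in $m$. Consider a sample point at which $T_k>0$ and all observations in the first $k-1$ samples equal $X_k$. Since $N>\nu+1$, both forms of (\ref{ell}) satisfy
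\[
\ell\ge X_k-\kappa_N(s)W>X_k-\kappa W
\]
at this point. So the event $\ell>X_k-\kappa W$ is nonempty, open and translation invariant. It therefore has positive probability at every parameter point.

\begin{corollary}\label{last}
In both models with unknown scales, the estimator $\max(X_k-\kappa W,\ell)$ of $\mu_k$ has strictly smaller risk than the BAEE, and hence than $\delta^T$, at every parameter point.
\end{corollary}

\section{Application to life testing sampling schemes}\label{life}
Under Type-II or progressive Type-II censoring, let $X_j$ be the first failure time among the $n_j$ units of the $j$th population. The likelihood depends on $\mu_j$ only through $e^{n_j\mu_j/\sigma_j}1\{\mu_j<X_j\}$. The same is true for upper record values, with $X_j$ the first record and $n_j$ replaced by $1$. For known scales, $(X_1,\dots,X_k)$ is therefore sufficient and has the distribution used in Section \ref{known}. All results of that section, including admissibility, hold for these three schemes.

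The proof of Theorem \ref{upper} needs in addition only an independent gamma statistic. So it also applies, with $T_j$ the sum of the normalized spacings after the first observation and $\nu\ge1$ the number of spacings that enter $W$.

\section{Conclusions}\label{concl}
With known scale parameters, each of $k$ ordered exponential locations has an explicit estimator that strictly dominates the BLEE, is minimax, and cannot be improved by any other estimator. Proper Bayes minimax estimators exist exactly for the middle components. For most components, admissibility and minimaxity are compatible with asymptotically attaining the pooled risk at equal locations. These admissible estimators are not claimed to dominate the truncated estimators at every parameter point.

With unknown scale parameters, the truncated estimator of every component has been strictly dominated. Finding explicit admissible improvements in these two models is left open.

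\end{document}
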